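\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\first}{\operatorname{first}}

\title{List Replicable Learning with Linear Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dixon, Pavan, Vander Woude, and Vinodchandran showed that the biases of $d$
coins can be estimated $(d+1)$-list replicably, with error $\eps$ and failure
probability $\delta$, from $O(d^2\eps^{-2}\log(d/\delta))$ tosses of each coin.
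We show that $O(d\eps^{-2})$ tosses of each coin suffice for every fixed
$\delta$. The same bound holds for $d$ non-adaptive statistical queries. With
adaptive tossing we obtain list size $d+1$ from $O(d^2\eps^{-2}\log(1/\delta))$
tosses in total, for all $\delta$. For list sizes $d^{1+c}\le k\le 2^{\sqrt d}$
we prove that the optimal total is
$\Theta(d^2\eps^{-2}\log(k/\delta)/\log^2k)$. These results also improve the
recent upper and lower bounds of Chen, Bastan, Pavan, and Vinodchandran.
\end{abstract}

\section{Introduction}

Two laboratories that run the same statistical procedure on independent data
would like to report the same answer. This cannot be guaranteed even for the
bias of one coin: as the bias moves from $0$ to $1$, the preferred answer has to
change somewhere. List replicability \cite{DPVV23,CMY23} asks for less. With
probability $1-\delta$ the output should belong to a list of $k$ accurate
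answers, where the list depends only on the unknown distribution.

The basic test case is to estimate the biases of $d$ coins, each to within
$\eps$. The main theorem of Dixon, Pavan, Vander Woude, and Vinodchandran
\cite{DPVV23} achieves list size $d+1$, the least that is possible for all
$\delta$, with $O(d^2\eps^{-2}\log(d/\delta))$ tosses per coin. Their algorithm
estimates each bias to within $\eps/2d$ and rounds the result by a partition in
which every small $\ell_\infty$ ball meets few cells. Up to logarithmic factors,
no partition of this kind does better, even for lists of polynomial size
\cite{VDPRV23}. In this paper we round in a different way, and show that an
estimate with \emph{Euclidean} error proportional to $\eps$ is enough. Such an
estimate costs only $O(d/\eps^2)$ tosses per coin.

\subsection{Our Results}

\paragraph{Lists of size $d+1$.}
Our main result (Theorem~\ref{thm:main}) is a $(d+1)$-list replicable algorithm
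that tosses every coin $C_\delta\,d/\eps^2$ times, where
$C_\delta=(1/\delta)^{O(1/\delta)}$. For fixed $\delta$ this saves a factor
$d\log d$ over \cite{DPVV23}, and it is within a factor $O(\log d)$ of optimal.
The constant $C_\delta$ grows quickly as $\delta\to0$, and we give two ways to
avoid it. For any fixed $\alpha>0$, list size $\lceil(1+\alpha)d\rceil$ costs
$O(d\eps^{-2}\log(d/\delta))$ tosses per coin. If the algorithm may choose
adaptively which coin to toss, then list size $d+1$ costs
$O(d^2\eps^{-2}\log(1/\delta))$ tosses in total (Theorem~\ref{thm:adaptive}).

\paragraph{Longer lists.}
For fixed $c>0$ and $d^{1+c}\le k\le2^{\sqrt d}$ we determine the sample
complexity up to a constant factor, jointly in $d,k,\eps$, and $\delta$
(Corollary~\ref{cor:tight}). The algorithm tosses all coins equally often, and
the lower bound holds for adaptive algorithms.

The best earlier bounds that we know are those of Chen, Bastan, Pavan, and
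Vinodchandran \cite{CBPV26}, whose model permits adaptive tossing. The table
compares \emph{total} numbers of tosses, omitting constants and the factor
$\eps^{-2}$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
 & \cite{CBPV26} & This paper\\
\midrule
$k=d+1$, fixed $\delta$ & $d^2\log d$ & $d^2$, non-adaptive\\
$k=d+1$, all $\delta$ & $d^2\log(d/\delta)\log(1/\delta)$
  & $d^2\log(1/\delta)$, adaptive\\
$d^{1+c}\le k\le2^{\sqrt d}$ & $d^2\log d\,\log^2(d/\delta)/\log k$
  & $d^2\log(k/\delta)/\log^2k$, non-adaptive\\
Lower bound & $d^2/\log k$ & $d^2\log(k/\delta)/\log^2k$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{PAC learning.}
Theorem~\ref{thm:main} does not need the coins to be independent. Hence a class
learnable with $d$ non-adaptive statistical queries of tolerance $\nu$ is
$(d+1)$-list replicably learnable from $C_\delta\,d/\nu^2$ examples
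(Theorem~\ref{thm:sq}). The bound in \cite{DPVV23} is
$O(d^2\nu^{-2}\log(d/\delta))$.

\medskip
The adaptive algorithm is explicit and efficient. The other algorithms use
rounding maps obtained by the probabilistic method, and we make no claim about
their running time.

\section{Prior and Related Work}

List replicability was introduced in \cite{DPVV23} and by Chase, Moran, and
Yehudayoff \cite{CMY23}. The latter work boosts confidence by selecting
frequent outputs, as we do in Theorem~\ref{thm:main}(b). The lower bound of
\cite{CBPV26} rests on the neighborhood Sperner lemma of \cite{VDPRV23}, while
ours is a direct gradient estimate. A bound on the total number of adaptive
tosses does not by itself give a matching saving per coin. Nor does it give one
for statistical queries, where the cost is the number of examples.

When the two runs share unlimited randomness, Hopkins, Impagliazzo, Kane, Liu,
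and Ye \cite{HIKLY24} showed that $\widetilde\Theta(d/\eps^2)$ samples are
necessary and sufficient for replicable $\ell_\infty$ mean estimation. They also
used adaptivity to spend few tosses on easy coins. Our adaptive algorithm
combines this idea with rounding by a common shift \cite{SZ99,HK18,Gol19}.

Our basic random rounding is a variant of the scheme of Kindler, O'Donnell, Rao,
and Wigderson \cite{KORW08}, namely correlated sampling \cite{Bro97,Hol07} from a
smooth product density. Such densities also appear in bounded-noise differential
privacy \cite{DK22}. Fixing a few random seeds by a union bound, as in Newman's
theorem \cite{New91}, leads to lists of size $O(d\log d)$. The work in this paper
lies in getting down to $d+1$. We let the seeds fail on some points, show that
the failures form small clusters, and treat the clusters separately. This plan
goes back to Beck \cite{Bec91}. We bound the clusters by the dyadic tree argument
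of Sznitman and R\'ath from percolation theory \cite{Szn12,Rat15}.

The random codebook that we use for long lists is in the tradition of Erd\H{o}s
and Rogers \cite{ER62}. The closest construction is that of Ghentiyala, Kamath,
Kumar, and Manurangsi \cite{GKKM26}, whose random partitions control all
perturbations of a given norm. We control random perturbations through their
moments.

\section{Primary Lemmas}

We write $\|\cdot\|$ for the Euclidean norm, $\|X\|_{L^r}=(\E|X|^r)^{1/r}$, and
$a_+=\max(a,0)$. We use Bonami's inequality \cite{Bon70} in the following form.
For independent uniform signs $\zeta_j$, reals $a,c_j$, and $r\ge2$,
\begin{equation}\label{eq:bonami}
\Bigl\|a+\sum_jc_j\zeta_j\Bigr\|_{L^r}^2\le a^2+(r-1)\sum_jc_j^2 .
\end{equation}

\subsection{Correlated Rounding on a Torus}

Let $\T=(\R/10\Z)^d$. Distances in $\T$ are measured with shortest
representatives. For an integer $q\ge2$, let $\psi(x)=c_q(1-x^2)_+^q$ on
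$[-5,5]$, extended periodically, where $c_q$ makes $\psi$ a probability density.
Since $1-x^2\ge1-|x|$ on $[-1,1]$, we have $c_q\le(q+1)/2$. For $u\in\T$ put
\[
f_u(x)=\prod_{i=1}^d\psi(x_i-u_i),\qquad S_u=\{(x,t):0<t<f_u(x)\}.
\]
Let $\mu$ be Lebesgue measure on $\T\times(0,\infty)$, so that $\mu(S_u)=1$.

\begin{lemma}\label{lem:kernel}
Let $\|u-u'\|=\rho$ and $0<\Delta\le1$. Then
\begin{enumerate}
\item[(a)] $\int\min(f_u,f_{u'})\le\exp(-q\rho^2/4)$;
\item[(b)] $\int|f_u-f_{u'}|\le2q^{3/2}\rho$;
\item[(c)] $\int(e^{-\Delta}f_{u'}-f_u)_+\le(2q^{3/2}\rho/\Delta)^q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w$ be a shortest representative of $u'-u$. If some $|w_i|\ge2$, the
integral in (a) is zero. Otherwise, $(\ln\psi)''\le-2q$ on $(-1,1)$ gives
$\sqrt{f_uf_{u'}}\le e^{-q\rho^2/4}f_{u+w/2}$, and (a) follows.

Let $X$ have density $f_0$, and let
$\xi_i=-\psi'(X_i)/\psi(X_i)=2qX_i/(1-X_i^2)$. The $\xi_i$ are independent and
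symmetric, and $\E|\xi_i|^q=c_q\int_{-1}^1|2qx|^q\,dx\le(2q)^q$. Put
$Y=\sum_iw_i\xi_i$. Applying \eqref{eq:bonami} conditionally on the $|\xi_i|$,
and then the triangle inequality in $L^{q/2}$, gives
$\|Y\|_{L^q}\le2q^{3/2}\rho$. Integrating the $s$-derivative of $f_{u+sw}$ over
$s\in[0,1]$ bounds the integral in (b) by $\E|Y|$. Doing the same with
$e^{-s\Delta}f_{u+sw}$ bounds the integral in (c) by
$\E(Y-\Delta)_+\le\E(|Y|/\Delta)^q$.
\end{proof}

A \emph{seed} is an infinite sequence of independent uniform points of
$\Omega=\T\times(0,2\max f_0)$. For $A\subseteq\Omega$ of positive measure,
$\first(A)$ is the first term of the seed that lies in $A$. The seed rounds $u$
to $h(u)$, the $\T$-coordinate of $\first(S_u)$. Thus $\|h(u)-u\|_\infty\le1$.
If $\first(S_u\cup S_{u'})\in S_u\cap S_{u'}$ then $h(u)=h(u')$. So by
Lemma~\ref{lem:kernel}(b),
\begin{equation}\label{eq:collision}
\Pr[h(u)\ne h(u')]\le2q^{3/2}\|u-u'\|.
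\end{equation}
The next lemma will show that a seed acts almost independently at points that
are spread out.

\begin{lemma}\label{lem:decouple}
Let $0<\eta\le1/5$. For $i\in[m]$ let $E_i\subseteq A_i\subseteq\Omega$ and
$\theta_i\ge\eta$ satisfy $\mu(A_i)\ge1$ and $\mu(E_i)\le\theta_i$. Suppose that
$\mu(A_i\cap A_j)\le\eta^{3|i-j|}$ for $i\ne j$. Then for every
$I\subseteq[m]$,
\[
\Pr[\first(A_i)\in E_i\text{ for all }i\in I]\le\prod_{i\in I}4\theta_i .
\]
\end{lemma}

\begin{proof}
We use induction on $|I|$, the empty case being trivial. Let
$U=\bigcup_{i\in I}A_i$. By inclusion--exclusion,
$\mu(U)\ge|I|(1-\sum_{s\ge1}\eta^{3s})\ge|I|/2$. For $\omega\in U$ let
$J(\omega)=\{i\in I:\omega\in A_i\}$. Let $U'$ consist of the $\omega\in U$ that
lie in $E_i$ for every $i\in J(\omega)$.

The point $\omega=\first(U)$ is uniform on $U$ and equals $\first(A_i)$ for all
$i\in J(\omega)$. The terms after it form a fresh seed, which determines
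$\first(A_i)$ for $i\in I\setminus J(\omega)$. By induction, the probability in
question is at most
\[
\Bigl(\prod_{i\in I}4\theta_i\Bigr)\cdot\frac1{\mu(U)}
\int_{U'}\prod_{i\in J(\omega)}\frac1{4\theta_i}\,d\mu(\omega).
\]
Points with $|J(\omega)|=1$ contribute at most $|I|/4$ to the integral. For
$s\ge1$, the points with $\min J(\omega)=i$ and $\max J(\omega)=i+s$ have measure
at most $\eta^{3s}$, and the integrand there is at most
$\eta^{-(s+1)}\le\eta^{-2s}$. These contribute at most
$|I|\sum_{s\ge1}\eta^s\le|I|/4$ in all. So the integral is at most $\mu(U)$.
\end{proof}

\subsection{A Universal Rounding Algorithm for Short Lists}

Our main tool rounds a point to a set of candidates. A \emph{label} is a pair
$(r,x)$, where $r$ is a positive integer and $x$ is a point, called the
\emph{value} of the label.

\begin{lemma}\label{lem:short}
There is an absolute constant $\gamma_0\in(0,1/100]$ such that the following
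holds. Let $0<\gamma\le\gamma_0$, $\tau=\gamma^{100/\gamma}$, $d\ge1/\tau$, and
$M=\lceil\gamma d\rceil$. There is a measurable map $F$ with countable range
that assigns to each $y\in\R^d$ a set of exactly $M$ labels, such that:
\begin{enumerate}
\item Every value in $F(y)$ is within $\ell_\infty$ distance $3$ of $y$.
\item For every $p\in\R^d$ there is a set $L_p$ of at most $d+3M$ labels, with
values within $\ell_\infty$ distance $4$ of $p$, such that
$|F(y)\setminus L_p|\le\gamma^2M$ whenever $\|y-p\|\le\tau$.
\end{enumerate}
\end{lemma}

Informally, we take slightly more than $d$ seeds, and round $y$ by those seeds
that are stable at $y$. At some points too few seeds are stable. These points
form small clusters, and $M$ further seeds take care of all the clusters.

\begin{proof}
Every numerical inequality below holds once $\gamma_0$ is small enough. Note
that this also makes $d\ge1/\tau$ large. Set
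\[
K=d+2M\le2d,\qquad q=\lceil20/\gamma^4\rceil,\qquad\Delta=\gamma^{-25}\tau,
\qquad\eta=\tau^{2/\gamma^3}=\gamma^{200/\gamma^4},\qquad R=1/\gamma .
\]
Let $\NN$ be a maximal $\tau$-separated subset of $\T$, so every point of $\T$
is within $\tau$ of $\NN$. By comparing volumes, a ball of radius $\rho\ge\tau$
contains at most $(3\rho/\tau)^d$ points of $\NN$. In particular
$|\NN|\le(15\sqrt d/\tau)^d\le(15d^{3/2})^d$.

Let $S_u^\pm=\{(x,t):0<t<e^{\pm\Delta}f_u(x)\}$. A seed is \emph{deep} at $u$ if
$\first(S_u^+)\in S_u^-$. Draw $K$ independent seeds, with rounding maps
$h_1,\dots,h_K$. Call $u\in\NN$ \emph{bad} if it has a \emph{witness} of one of
the following two types.
\begin{itemize}
\item[I.] A set $W\subseteq[K]$ of more than $d+M$ seeds, none of them deep
at $u$.
\item[II.] A point $u'\in\NN$ with $\|u-u'\|\le3\tau$, and a set $W\subseteq[K]$
of more than $\gamma^2M$ seeds $r$ that are deep at $u$ and have
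$h_r(u)\ne h_r(u')$.
\end{itemize}
Join two bad points if their distance is at most $6\tau$. The connected
components of this graph are the \emph{clusters}.

\begin{claim}\label{cl:spread}
If $u_1,\dots,u_m\in\NN$ satisfy $\|u_i-u_j\|\ge R|i-j|$ for all $i,j$, then
they are all bad with probability at most $(40\gamma^{50}\tau)^{dm}$.
\end{claim}

\begin{proof}
Each point has at most $(1+9^d)2^K\le40^d$ possible witnesses. To a possible
witness at $u$ we attach sets $E\subseteq A$ and a number $\theta\ge\mu(E)$, such
that if the witness is valid then every seed in $W$ has $\first(A)\in E$.

For type I take $A=S_u^+$, $E=S_u^+\setminus S_u^-$, and $\theta=3\Delta\ge\eta$.
For type II take
\[
A=S_u^+\cup S_{u'},\qquad
E=(S_{u'}\setminus S_u^+)\cup(S_u^-\setminus S_{u'}),\qquad\theta=\eta .
\]
To check this choice, suppose that a seed is deep at $u$ and that
$\omega=\first(A)\notin E$. Then $\omega\in S_u^+$, hence $\omega\in S_u^-$, and
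hence $\omega\in S_{u'}$. So $\omega=\first(S_u)=\first(S_{u'})$, and the seed
rounds $u$ and $u'$ alike. Moreover, Lemma~\ref{lem:kernel}(c), used in both
directions, gives
\[
\mu(E)\le(1+e^\Delta)(6q^{3/2}\gamma^{25})^q\le3\gamma^{11q}\le\eta .
\]

Now fix a possible witness at each $u_i$, with data $W_i,A_i,E_i,\theta_i$. The
set $A_i$ is covered by two sets of the form $\{t<2f_v(x)\}$ with
$\|v-u_i\|\le3\tau$. For $i\ne j$ the corresponding centers are at distance at
least $R|i-j|/2$, so Lemma~\ref{lem:kernel}(a) gives
\[
\mu(A_i\cap A_j)\le8\exp(-qR^2|i-j|^2/16)\le8\exp(-\gamma^{-6}|i-j|)
\le\eta^{3|i-j|}.
\]
Apply Lemma~\ref{lem:decouple} to each seed $r$, with $I=\{i:r\in W_i\}$. Since
the seeds are independent, all the witnesses are valid with probability at most
$\prod_i(4\theta_i)^{|W_i|}$. For type I we have $|W_i|\ge(1+\gamma)d$ and
\[
(12\Delta)^{1+\gamma}=(12\gamma^{-25})^{1+\gamma}\gamma^{100}\tau
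\le\gamma^{50}\tau .
\]
For type II we have $|W_i|\ge\gamma^3d$ and
$(4\eta)^{\gamma^3}\le4\tau^2\le\gamma^{50}\tau$. Thus each factor is at most
$(\gamma^{50}\tau)^d$. A union bound over the witnesses proves the claim.
\end{proof}

\begin{claim}\label{cl:clusters}
With positive probability, every cluster has diameter at most $\ln^4d$.
\end{claim}

\begin{proof}
Let $\rho_j=5^jR$. We define sequences of $2^j$ points of $\NN$, called
\emph{$j$-sequences}. The only $0$-sequence starting at $u$ is $(u)$. A
$(j+1)$-sequence starting at $u$ is a $j$-sequence starting at $u$, followed by a
$j$-sequence starting at some $v$ with $3\rho_j\le\|u-v\|\le4\rho_j$.

By induction, a $j$-sequence stays within $\rho_j$ of its starting point. So the
two halves of a $(j+1)$-sequence are at distance at least
$\rho_j\ge(2^{j+1}-1)R$. It follows that all these sequences satisfy the
hypothesis of Claim~\ref{cl:spread}.

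Choose $m=2^\ell$ with $2\ln d\le m<4\ln d$. Let $n_j$ be the largest number of
$j$-sequences with a given starting point. Then $n_0=1$ and
$n_{j+1}\le n_j^2(12\rho_j/\tau)^d$. Since
$\sum_{j\ge0}2^{-j-1}=\sum_{j\ge0}j2^{-j-1}=1$,
\[
n_\ell\le\prod_{j<\ell}(12\cdot5^jR/\tau)^{dm2^{-j-1}}\le(60R/\tau)^{dm}.
\]
Therefore the probability that some $\ell$-sequence consists of bad points is at
most
\[
|\NN|\,(2400\gamma^{49})^{dm}\le(15d^{3/2})^de^{-dm}\le(15/\sqrt d)^d<1 .
\]

Suppose that a cluster has diameter more than $2\rho_\ell$. From any of its
points $u$ we can walk inside it to distance more than $\rho_\ell$ from $u$, in
steps of length at most $6\tau\le\rho_0$. So for each $j<\ell$ the cluster
contains a point $v$ with $3\rho_j\le\|u-v\|\le4\rho_j$. By induction on
$j\le\ell$, each point of the cluster starts a $j$-sequence contained in the
cluster. Hence, with positive probability, all clusters have diameter at most
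$2\rho_\ell\le2m^3/\gamma\le\ln^4d$. The last step uses
$\ln d\ge\ln(1/\tau)\ge128/\gamma$.
\end{proof}

Fix seeds as in Claim~\ref{cl:clusters}.

\emph{Rounding the clusters.}
Let $\chi$ be the odd map of the circle $\R/10\Z$ that equals $0$ on $[0,1]$,
$2(t-1)$ on $[1,2]$, and $t$ on $[2,5]$. It is $2$-Lipschitz and moves points by
at most $1$. Choose a base point in each cluster, and let $c(u)$ be the base
point of the cluster of a bad point $u$. Define $z(u)$ by applying $\chi$ to each
coordinate of $u-c(u)$ and rounding to the nearest multiple of $d^{-2}$. This
last rounding moves the vector by at most $1/d\le\tau$. So if bad points $u,u'$
are within $6\tau$, then $c(u)=c(u')$ and $\|z(u)-z(u')\|\le14\tau$.

At most $\ln^8d$ coordinates of $u-c(u)$ exceed $1$ in absolute value. Thus
$z(u)$ belongs to the set $Z$ of points of $\T$ that have coordinates in
$d^{-2}\Z$, at most $\ln^8d$ of them nonzero. We have
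$|Z|\le(10d^3+1)^{\ln^8d}\le\exp(4\ln^9d)$.

Draw $M$ new seeds, with maps $h_{K+1},\dots,h_{K+M}$. Let $z,z'\in Z$ be within
$14\tau$. By \eqref{eq:collision}, a new seed rounds them differently with
probability at most $28q^{3/2}\tau\le\gamma^2/2$. By Hoeffding's inequality and
$\gamma\ge1/\ln d$, more than $\gamma^2M$ of the new seeds do so with probability
at most $\exp(-\gamma^4M/2)\le\exp(-d/(2\ln^5d))<|Z|^{-2}$. Fix new seeds for
which this happens for no such pair.

\emph{The map $F$.}
For $u\in\NN$ we define a set $F_0(u)$ of $M$ labels with values in $\T$. If $u$
is not bad, then at least $M$ of the first $K$ seeds are deep at $u$. We pick $M$
of them and take the labels $(r,h_r(u))$. If $u$ is bad, we take the labels
$(r,c(u)+h_r(z(u)))$ for $K<r\le K+M$. In both cases the values are within
$\ell_\infty$ distance $2+d^{-2}$ of $u$.

For $y\in\R^d$, let $u(y)$ be the point of $\NN$ nearest to the image of $y$ in
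$\T$, with ties broken by a fixed order. Obtain $F(y)$ from $F_0(u(y))$ by
lifting each value to its unique representative within $\ell_\infty$ distance
$3$ of $y$. This gives property 1.

For property 2, let $u_0=u(p)$. Take the $K$ labels $(r,h_r(u_0))$ with
$r\le K$. If there are bad points within $3\tau$ of $u_0$, choose one of them,
$u_1$, and add the $M$ labels of $F_0(u_1)$. Call the resulting set $L$. Let
$L_p$ consist of the lifts of labels in $L$ whose values are within
$\ell_\infty$ distance $4$ of $p$. A label has at most one such lift, so
$|L_p|\le K+M=d+3M$.

Let $\|y-p\|\le\tau$ and $u=u(y)$, so that $\|u-u_0\|\le3\tau$. If $u$ is not
bad, then $|F_0(u)\setminus L|\le\gamma^2M$, since $u$ has no witness of type II.
If $u$ is bad, then $u_1$ exists and $\|u-u_1\|\le6\tau$, so the same bound holds
by the choice of the new seeds. All values in $F(y)$ are within $\ell_\infty$
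distance $4$ of $p$. Hence $|F(y)\setminus L_p|\le\gamma^2M$.
\end{proof}

\subsection{A Rounding Algorithm for Long Lists}

Call a random vector $w\in\R^d$ \emph{$\sigma$-regular} if its coordinates are
independent and $\|a+w_i\|_{L^r}^2\le a^2+r\sigma^2$ for all $i$, all $a\in\R$,
and all $r\ge2$.

\begin{lemma}\label{lem:long}
Let $d\ge4$ and $\lambda\ge1$ be integers, and let $k\ge150e^{11\lambda}d\ln d$.
There is a measurable map $G:\R^d\to\R^d$, and for every $p\in\R^d$ a set $L_p$
of at most $k$ points within $\ell_\infty$ distance $3$ of $p$, with the
following property. If $s\ge2$ and $w$ is $\sigma$-regular with
$\sigma^2\le\lambda/(32sd)$, then
\[
\Pr[G(p+w)\notin L_p]\le ke^{-s\lambda}+\Pr[\|w\|_\infty>1].
\]
\end{lemma}

\begin{proof}
We now take $q=2$, so $\psi(x)=\frac{15}{16}(1-x^2)_+^2$. Then $|\psi'|\le2$,
$(\psi')^2\le15\psi$, and $\psi'$ is $8$-Lipschitz. Let $\Gamma\subset\T$ be the
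grid of points with coordinates in $d^{-2}\Z$, so $|\Gamma|\le d^{4d}$. Put
\[
g_v(x)=\prod_{i=1}^d\bigl(\psi(x_i-v_i)+\lambda/d\bigr),\qquad\text{so that}
\quad\int g_v=(1+10\lambda/d)^d\le e^{10\lambda}.
\]
Let $\Pi$ be a Poisson process on $\T\times(0,\infty)$ of intensity $J=5d\ln d$.
We require that for all $v\in\Gamma$:
\begin{enumerate}
\item[(i)] $\Pi\cap S_v\ne\emptyset$;
\item[(ii)] for each integer $j\ge0$, at most $6Je^{j+10\lambda}$ points
$(x,t)\in\Pi$ have $t\le e^jg_v(x)$.
\end{enumerate}
A Poisson variable with mean at most $a/6$ exceeds $a$ with probability at most
$2^{-a}$. So the requirements fail with probability at most
$|\Gamma|(e^{-J}+\sum_{j\ge0}2^{-6Je^j})\le3d^{-d}<1$. Fix a $\Pi$ that meets
them.

To define $G(y)$, round $y$ coordinatewise to the nearest $u\in\Gamma$, take a
fixed point $(x,t)\in\Pi\cap S_u$, and lift $x$ to within $\ell_\infty$ distance
$2$ of $y$. Given $p$, let $v\in\Gamma$ be its rounding. Let $L_p$ consist of the
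lifts, within $\ell_\infty$ distance $3$ of $p$, of those $x$ for which some
$(x,t)\in\Pi$ has $t\le e^\lambda g_v(x)$. By (ii), $|L_p|\le k$.

Let $u$ be the rounding of $p+w$. Its coordinates are independent, and $u_i$ is
within $d^{-2}$ of $v_i+w_i$. Fix $x$ and write $z=x_i-v_i$. By Taylor's theorem,
\[
\psi(x_i-u_i)\le|\psi(z)-w_i\psi'(z)|+4w_i^2+2d^{-2}.
\]
Regularity of $w$, used with $r=s$ and $r=2s$, gives
\begin{align*}
\|\psi(x_i-u_i)\|_{L^s}
&\le\sqrt{\psi(z)^2+15s\sigma^2\psi(z)}+8s\sigma^2+2d^{-2}\\
&\le\psi(z)+16s\sigma^2+2d^{-2}\le\psi(z)+\lambda/d .
\end{align*}
By independence, $\E f_u(x)^s\le g_v(x)^s$. Markov's inequality then gives
$\Pr[(x,t)\in S_u]\le(g_v(x)/t)^s$. Group the points of $\Pi$ with
$t>e^\lambda g_v(x)$ according to the integer $j\ge\lambda$ for which
$e^j<t/g_v(x)\le e^{j+1}$. By (ii), the probability that one of them lies in
$S_u$ is at most
\[
\sum_{j\ge\lambda}6Je^{j+1+10\lambda}e^{-js}\le30Je^{11\lambda}e^{-s\lambda}
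\le ke^{-s\lambda}.
\]
If none does and $\|w\|_\infty\le1$, then $G(p+w)\in L_p$.
\end{proof}

\section{List Replicability of Learning Coin Biases}

From now on $d\ge2$, $0<\eps<1$, and $0<\delta\le1/2$.

\begin{definition}
An algorithm is \emph{$(k,\eps,\delta)$-list replicable} if for every bias vector
$b\in[0,1]^d$ there is a set $L_b$ of at most $k$ points, each within
$\ell_\infty$ distance $\eps$ of $b$, that contains the output with probability
at least $1-\delta$.
\end{definition}

A \emph{sample} is one toss of every coin, so the number of samples is the sample
complexity in the sense of \cite{DPVV23}. More generally, the samples may come
from any distribution on $[0,1]^d$ with mean $b$. The list may then depend on the
distribution. An \emph{adaptive} algorithm instead chooses each coin to toss
after seeing the earlier outcomes, and we count its total number of tosses in the
worst case.

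For small $d$ we fall back on the universal rounding lemma of \cite{DPVV23}. It
provides a map that sends the $\ell_\infty$ ball of radius $\eps/2d$ around any
$b$ to at most $d+1$ points, all within $\ell_\infty$ distance $\eps$ of $b$.
Applied to the empirical mean, it gives a $(d+1,\eps,\delta)$-list replicable
algorithm with $O(d^2\eps^{-2}\log(d/\delta))$ samples, for every distribution on
$[0,1]^d$.

\subsection{Replicable Algorithms}

\begin{theorem}\label{thm:main}
The mean of a distribution on $[0,1]^d$, and in particular the bias vector of $d$
coins, can be estimated
\begin{enumerate}
\item[(a)] $(d+1,\eps,\delta)$-list replicably from
$(1/\delta)^{O(1/\delta)}\cdot\dfrac d{\eps^2}$ samples;
\item[(b)] $(\lceil(1+\alpha)d\rceil,\eps,\delta)$-list replicably from
$(1/\alpha)^{O(1/\alpha)}\cdot\dfrac d{\eps^2}\log\dfrac d\delta$ samples, for
every $0<\alpha\le1/2$.
\end{enumerate}
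\end{theorem}

\begin{proof}
Let $\gamma=\min(\gamma_0,\delta/7)$ in (a) and $\gamma=\min(\gamma_0,\alpha/8)$
in (b). Let $\tau=\gamma^{100/\gamma}$. If $d<1/\tau$, the algorithm of
\cite{DPVV23} already meets the stated bounds. Otherwise take $F$ and
$M\le2\gamma d$ from Lemma~\ref{lem:short}.

A \emph{batch} consists of $n_0=\lceil4d/(\gamma\tau\eps)^2\rceil$ samples. Let
$y$ be $4/\eps$ times the mean of a batch, and let $p=4b/\eps$. Each coordinate
of a sample has variance at most $1/4$, so
$\E\|y-p\|^2\le4d/(\eps^2n_0)\le\gamma^2\tau^2$. Markov's inequality and
Lemma~\ref{lem:short} give
\begin{equation}\label{eq:batch}
\Pr[\|y-p\|>\tau]\le\gamma^2,\qquad\E|F(y)\setminus L_p|\le2\gamma^2M .
\end{equation}
Both algorithms select a label and output $\eps/4$ times its value. A value
within $\ell_\infty$ distance $4$ of $p$ gives an output within $\eps$ of $b$.

(a) Draw one batch and select a uniformly random label of $F(y)$. By
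\eqref{eq:batch} it lies in $L_p$ with probability at least $1-2\gamma^2$. For
the list, keep only the $d+1$ labels of $L_p$ that are most likely to be
selected, or all of $L_p$ if it is smaller. The discarded labels are the least
likely ones and form at most a $3M/d\le6\gamma$ fraction of $L_p$. So their total
probability is at most $6\gamma$. The failure probability is at most
$2\gamma^2+6\gamma\le\delta$.

(b) Draw $T$ independent batches, giving $y_1,\dots,y_T$. Select a label that
occurs in the largest number of the sets $F(y_t)$. Let $\pi_v=\Pr[v\in F(y)]$
and
\[
L'=L_p\cup\{v:\pi_v\ge2\gamma^2\}.
\]
By \eqref{eq:batch}, $\sum_{v\notin L_p}\pi_v\le2\gamma^2M$, so
$|L'|\le d+4M\le(1+\alpha)d$. A label with $\pi_v>\gamma^2$ belongs to $F(y)$ for
some $y$ within $\tau$ of $p$. Hence all values in $L'$ are within $\ell_\infty$
distance $4$ of $p$.

By Hoeffding's inequality, with probability at least $1-e^{-T/4}$, at least half
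of the $y_t$ are within $\tau$ of $p$. In that case some label of $L_p$ occurs at
least
\[
\frac T2\cdot\frac{(1-\gamma^2)M}{d+3M}\ge\frac{\gamma T}4
\]
times. Put $a=\lceil\gamma T/4\rceil$. The probability that some label outside
$L'$ occurs $a$ or more times is at most
\[
\sum_{v\notin L'}\binom Ta\pi_v^a
\le\Bigl(\frac{4e}\gamma\Bigr)^a(2\gamma^2)^{a-1}\cdot2\gamma^2M
=M(8e\gamma)^a\le d\,2^{-a}.
\]
Taking $T=O(\gamma^{-1}\log(d/\delta))$ makes $e^{-T/4}+d\,2^{-a}\le\delta$.
\end{proof}

Part (a) spends some of its failure probability on shortening the list, which is
why its constant depends so strongly on $\delta$. An adaptive algorithm can
avoid this step.

\begin{theorem}\label{thm:adaptive}
There is an adaptive $(d+1,\eps,\delta)$-list replicable algorithm for $d$ coins
that makes $O(d^2\eps^{-2}\log(1/\delta))$ tosses in total.
\end{theorem}

\begin{proof}
Let $p=b/\eps$. The list consists of the vectors
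$\bigl(\eps(\lfloor p_i-\theta\rfloor+1)\bigr)_{i\in[d]}$ for
$\theta\in[0,1/2]$. They are within $\eps$ of $b$. Each coordinate changes at
most once as $\theta$ increases, so there are at most $d+1$ of them. It suffices
to find one $\theta$ together with all the numbers $\lfloor p_i-\theta\rfloor$.

Choose $m$ with $d<2^m\le2d$. For $1\le j\le m$ set
\[
e_j=2^{3j/4-m}/32,\qquad\ell_0=0,\qquad\ell_j=2\ell_{j-1}+3e_j .
\]
Then $\ell_m\le\frac3{32}\sum_{j\ge1}2^{-j/4}\le\frac12$. Start with
$I_m=[0,\ell_m]$ and with all coins \emph{active}. For $j=m,m-1,\dots,1$ do the
following.
\begin{enumerate}
\item Toss each active coin $i$ another
$n_j=\lceil\ln(2\cdot4^j/\delta)/(2\eps^2e_j^2)\rceil$ times. Let $\hat p_i$ be
the mean of these tosses divided by $\eps$.
\item Consider the two closed intervals of length $\ell_{j-1}$ at the ends of
$I_j$. An active coin $i$ \emph{threatens} such an interval $I$ if $\hat p_i$ is
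within $e_j$ of $I+\Z$.
\item Let $I_{j-1}$ be the interval threatened by fewer coins, breaking ties
arbitrarily. Only the coins that threaten it remain active.
\end{enumerate}
Modulo $1$ the two intervals are $3e_j$ apart, so no coin threatens both. Hence
fewer than $2^j$ coins are active at the start of round $j$, and none is active
at the end. The interval $I_0$ is a single point $\theta$. The algorithm outputs
$\bigl(\eps(\lfloor\hat p_i-\theta\rfloor+1)\bigr)_{i\in[d]}$, using the last
estimate of each coin.

By Hoeffding's inequality, with probability at least
$1-\sum_j2^j\delta4^{-j}\ge1-\delta$, every estimate made in each round $j$ has
error at most $e_j$. If coin $i$ becomes inactive in round $j$, then $\hat p_i$
is more than $e_j$ away from $\theta+\Z$. So
$\lfloor\hat p_i-\theta\rfloor=\lfloor p_i-\theta\rfloor$, and the output is in
the list. The number of tosses is at most
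\[
\sum_{j=1}^m2^jn_j
=O\Bigl(\frac{4^m}{\eps^2}\sum_{j\ge1}2^{-j/2}\Bigl(j+\log\frac1\delta\Bigr)\Bigr)
=O\Bigl(\frac{d^2}{\eps^2}\log\frac1\delta\Bigr).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:long}
Fix $c>0$, and let $k$ be an integer with $d^{1+c}\le k\le2^d$. There is a
$(k,\eps,\delta)$-list replicable algorithm for $d$ coins whose number of samples
is
\[
n=O_c\Bigl(\frac{d\log(k/\delta)}{\eps^2\log^2k}
+\frac{\log(d/\delta)}{\eps^2}\Bigr).
\]
\end{theorem}

\begin{proof}
We may assume that $d$ is large in terms of $c$, since otherwise the algorithm of
\cite{DPVV23} suffices. Then
$\lambda=\lfloor\frac1{11}\ln\frac k{150d\ln d}\rfloor$ is positive and is
$\Theta_c(\log k)$. Take $G$ from Lemma~\ref{lem:long}. The algorithm computes
the empirical biases $\hat b$ and outputs $\frac\eps3G(3\hat b/\eps)$.

Let $p=3b/\eps$ and $w=3(\hat b-b)/\eps$. Each $w_i$ has the form
$\sum_{j\le n}(X_j-\E X_j)$ with independent $X_j\in[0,3/(\eps n)]$. Let $X_j'$
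be independent copies. By Jensen's inequality and symmetry,
\[
\|a+w_i\|_{L^r}\le\Bigl\|a+\sum_j\zeta_j|X_j-X_j'|\Bigr\|_{L^r}.
\]
So by \eqref{eq:bonami}, $w$ is $\sigma$-regular with $\sigma^2=9/(\eps^2n)$. Put
$s=\ln(2k/\delta)/\lambda\ge2$. If $n\ge288\,d\ln(2k/\delta)/(\eps\lambda)^2$,
then Lemma~\ref{lem:long} applies, and $ke^{-s\lambda}=\delta/2$. If also
$n\ge5\eps^{-2}\ln(4d/\delta)$, then Hoeffding's inequality gives
$\Pr[\|w\|_\infty>1]\le\delta/2$.
\end{proof}

\subsection{An Impossibility Result}

\begin{theorem}\label{thm:lower}
Let $\eps,\delta\le1/8$ and $k\ge2$. If a randomized adaptive algorithm for $d$
coins is $(k,\eps,\delta)$-list replicable and makes at most $N$ tosses, then
\[
N=\Omega\Bigl(\frac{d^2\log(k/\delta)}{\eps^2\log^2k}\Bigr).
\]
\end{theorem}

Let $Q=[\frac12-2\eps,\frac12+2\eps]^d\subseteq[\frac14,\frac34]^d$, and let
$\pi_v(b)$ be the probability of output $v$ under bias vector $b$. Summing over
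transcripts writes $\pi_v$ as a nonnegative combination of products of at most
$N$ factors $b_i$ or $1-b_i$. So $\pi_v$ is a polynomial, and
$\pi_v(b)\le3^N\pi_v(b')$ for $b,b'\in Q$. We first need a version of the
standard level-one inequality.

\begin{lemma}\label{lem:gradient}
If $b\in Q$ and $\pi_v(b)>0$, then
$\|\nabla\pi_v(b)\|_1\le\pi_v(b)\sqrt{32N\ln(1/\pi_v(b))}$.
\end{lemma}

\begin{proof}
Fix $z\in\{-1,1\}^d$. Let $Y$ be the derivative in direction $z$ of the
log-likelihood of the transcript. A toss of coin $i$ adds $z_i/b_i$ to $Y$ on
heads and $-z_i/(1-b_i)$ on tails. These are martingale differences bounded by
$4$, so $\E e^{tY}\le e^{8t^2N}$. By Jensen's inequality,
$t\,\E[Y\mid\text{output }v]\le\ln(1/\pi_v)+8t^2N$ for all $t>0$. Optimize over
$t$, use $\langle z,\nabla\pi_v\rangle=\pi_v\,\E[Y\mid\text{output }v]$, and
maximize over $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
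Set $\theta=\min(\delta,\frac1{8k})$ and $a=\ln(8k)/\ln(1/\theta)\in(0,1]$, so
that $\theta^a=\frac1{8k}$. Define
\[
\phi_v=(\pi_v^a-\theta^a)_+,\qquad\Phi=\sum_v\phi_v .
\]
Only finitely many $\phi_v$ are nonzero on $Q$, by the bound
$\pi_v(b)\le3^N\pi_v(b')$, and each is Lipschitz. For every $b\in Q$,
\begin{equation}\label{eq:mass}
\Phi(b)\ge\frac34,\qquad
\sum_{v\notin L_b,\ \pi_v(b)>\theta}\pi_v(b)^a\le\frac18 .
\end{equation}
The first inequality holds because
$\Phi(b)\ge\sum_{v\in L_b}\pi_v(b)-k\theta^a$. In the second, the sum is empty if
$\theta=\delta$. Otherwise $a=1$ and the sum is at most $\delta$.

By \eqref{eq:mass}, $\sum_{v:\pi_v>\theta}\pi_v^a\le\Phi+\frac18+\frac18\le2\Phi$.
So Lemma~\ref{lem:gradient} gives, almost everywhere on $Q$,
\begin{equation}\label{eq:upper}
\sum_v\|\nabla\phi_v\|_1\le2a\sqrt{32N\ln(1/\theta)}\;\Phi .
\end{equation}

Consider a segment that crosses $Q$ parallel to the $i$th axis, with endpoints
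$b^0,b^1$. Let $V$ be the integral of $\sum_v|\partial_i\phi_v|$ along it. The
endpoints are $4\eps$ apart, so their lists are disjoint. By \eqref{eq:mass},
\[
V\ge\sum_{v\in L_{b^0}}\bigl(\phi_v(b^0)-\phi_v(b^1)\bigr)
\ge\Phi(b^0)-\frac14\ge\frac23\Phi(b^0).
\]
Hence $\Phi\le\Phi(b^0)+V\le\frac52V$ on the whole segment, and the integral of
$\Phi$ along it is at most $10\eps V$. Integrating over all such segments and
summing over $i$ gives
\[
d\int_Q\Phi\le10\eps\int_Q\sum_v\|\nabla\phi_v\|_1 .
\]
Together with \eqref{eq:upper} this yields
$d\le20\eps a\sqrt{32N\ln(1/\theta)}$, that is,
\[
N\ge\frac{d^2\ln(1/\theta)}{12800\,\eps^2\ln^2(8k)} .
\]
Finally, $\ln(1/\theta)\ge\frac12\ln(k/\delta)$.
\end{proof}

For $k\le2^{\sqrt d}$ the first term in Theorem~\ref{thm:long} dominates the
second, so the two bounds meet.

\begin{corollary}\label{cor:tight}
Fix $c>0$. For $\eps,\delta\le1/8$ and $d^{1+c}\le k\le2^{\sqrt d}$, the optimal
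total number of tosses of a $(k,\eps,\delta)$-list replicable algorithm is
$\Theta_c\bigl(d^2\log(k/\delta)/(\eps^2\log^2k)\bigr)$, with or without
adaptivity.
\end{corollary}

\section{List Replicability in PAC Learning}

A statistical query is a function $\varphi$ from labeled examples to $[0,1]$. An
answer has tolerance $\nu$ if it is within $\nu$ of the expectation of $\varphi$.
As in \cite{DPVV23}, we consider deterministic learners that fix $d$ queries in
advance and turn any answers of tolerance $\nu$ into a hypothesis of error at
most $\eps$. A PAC learner is $k$-list replicable if, for each target and
distribution, its output lies with probability at least $1-\delta$ in a fixed set
of at most $k$ hypotheses of error at most $\eps$.

\begin{theorem}\label{thm:sq}
Suppose that a class is learnable with $d$ non-adaptive statistical queries of
tolerance $\nu<1$. Then it is $(d+1)$-list replicably learnable from
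$(1/\delta)^{O(1/\delta)}d/\nu^2$ examples. For every fixed $\alpha>0$ it is
$\lceil(1+\alpha)d\rceil$-list replicably learnable from
$O(d\nu^{-2}\log(d/\delta))$ examples.
\end{theorem}

\begin{proof}
Evaluating the $d$ queries on a random example gives a sample from a distribution
on $[0,1]^d$ whose mean is the vector of exact answers. Apply
Theorem~\ref{thm:main} with accuracy $\nu$, and pass the result to the learner.
Each vector in the list consists of valid answers, so it determines one
hypothesis of error at most $\eps$.
\end{proof}

\section{Conclusions}

At every fixed confidence, list size $d+1$ needs only linearly many samples, both
for coins and for statistical queries. For $d^{1+c}\le k\le2^{\sqrt d}$ the cost
of estimating coins is now known up to a constant factor. Three questions remain
open. First, at list size $d+1$ the upper and lower bounds on the total number of
tosses still differ, by a factor $O(\log d)$ for fixed $\delta$ and $O(\log^2d)$
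in general. Second, we do not know whether a non-adaptive algorithm can have list
size exactly $d+1$ with $\widetilde O(d/\eps^2)$ samples when $\delta$ is
polynomially small in $d$. Third, it would be useful to have efficiently
computable versions of the rounding maps in Lemmas~\ref{lem:short}
and~\ref{lem:long}.

\end{document}
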